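# Exponential Training Time and EXPTIME-Completeness in Fuzzy ARTMAP

Claude

*Autonomous unpublished manuscript*

We study the time that Fuzzy ARTMAP, with fast learning and complement coding, needs to learn a list of $N$ labeled patterns in dimension $d$. With infinitesimal match tracking and a small choice parameter, the worst case is $(N/d)^{\Theta(d)}$ list presentations for $N\ge 2d$ and $d\ge104$. The lower bound uses three classes and holds for every order of presentation once the first 15 patterns are fixed. Under the same match tracking rule, for any fixed choice parameter and a cyclic order, computing the class that the trained network assigns to a point is EXPTIME-complete. With a small fixed match tracking increment and a fixed choice parameter, $2^{\Omega(\sqrt N)}$ list presentations can still be needed.

## 1 Introduction

Carpenter and Grossberg (1987) introduced ART1 and conjectured that, with fast learning, it learns $N$ patterns with $N$ nodes in $N$ list presentations. Georgiopoulos, Heileman, and Huang (1990) proved that for small values of the parameter $L$, a pattern with $l$ ones is learned within $l$ list presentations. They later bounded the training time by the number of distinct pattern sizes (1991), and showed that the conjecture fails for certain large $L$ (1992). For the supervised network ARTMAP (Carpenter et al. 1991a) with a small choice parameter, binary patterns with $M_a$ ones are learned in at most $M_a-1$ list presentations (Georgiopoulos et al. 1994). With complement coding and a small choice parameter, the unsupervised analog network Fuzzy ART needs a single list presentation (Carpenter et al. 1991b; Huang et al. 1995). Short training is still counted among the main advantages of the family (Brito da Silva et al. 2019).

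These results leave out Fuzzy ARTMAP (Carpenter et al. 1992), which is both supervised and analog. We know of no earlier polynomial upper bound or superpolynomial lower bound on its training time. In this paper it is shown that no polynomial bound exists, even in the small-parameter regime in which its predecessors converge quickly. We assume fast learning, complement coding, exact arithmetic, and a fixed baseline vigilance below one.

Under the original, infinitesimal match tracking rule, $N$ patterns in three classes can produce $2^{\Omega(N)}$ nodes and require $2^{\Omega(N)}$ list presentations. The order of presentation is irrelevant after the first 15 patterns, and the bound is optimal up to the constant in the exponent (Theorems 1 and 2).

Under the same rule, with two classes and a cyclic order, determining the prediction of the trained network is EXPTIME-complete (Theorem 3). Hence no algorithm computes that prediction in polynomial time, whether or not it simulates the network. This conclusion needs no unproved hypothesis.

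A positive match tracking increment $\varepsilon$ limits training to $2+1/\varepsilon$ list presentations if the choice parameter is small enough for the given data. If the choice parameter is fixed in advance and $\varepsilon$ is a small constant, the worst case is again superpolynomial (Theorem 4).

The closest results of this kind concern other algorithms. The $k$-means method can take exponential time (Vattani 2011). Predicting its outcome is PSPACE-complete (Roughgarden and Wang 2016), and online gradient descent is PSPACE-hard to predict (Chatziafratis et al. 2019). Fuzzy ARTMAP reaches EXPTIME because it can store exponentially many templates and read them back. Our constructions borrow dual-rail coding and completion detection from asynchronous circuits (Sparsø and Furber 2001), together with the usual tableau of a Turing machine.

Section 2 describes the network, Section 3 contains the theorems and their proofs, and Section 4 concludes.

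## 2 Model — Preliminaries

Each pattern is a point $x\in[0,1]^d$ with a class. We make the following assumptions.

**A1:** Learning is fast, and $x$ is presented in complement coded form.

**A2:** The choice parameter, baseline vigilance, and match tracking increment satisfy $\alpha>0$, $0\le\rho<1$, and $\varepsilon\ge0$.

**A3:** Equal patterns have the same class.

**A4:** An uncommitted node is always available.

The parameter $\alpha$ plays the role of $L-1$ in ART1. Under A1, a template is equivalent to an axis-parallel *box* $R$ (Carpenter et al. 1991b). The *size* $|R|$ is the sum of its side lengths, and the template has norm $d-|R|$. All norms $\|\cdot\|$ are $\ell_1$ norms. We write $R\oplus x$ for the smallest box containing $R$ and $x$, and put $\operatorname{dist}(x,R)=|R\oplus x|-|R|$. Every box has a class.

When $x$ is presented, the nodes are searched in decreasing order of choice value, with ties going to the older node. The choice value of a box is

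$$T(R)=\frac{d-|R\oplus x|}{\alpha+d-|R|},$$

and that of the uncommitted node is $d/(\alpha+2d)$. A box $R$ *passes* if $|R\oplus x|\le(1-\rho)d$ and

$$|R\oplus x|<|V\oplus x|-\varepsilon d$$

for every box $V$ of a class other than that of $x$ that has already passed in this search. The second condition is match tracking. The case $\varepsilon=0$ is the original rule, in which vigilance is raised just enough to reset $V$.

The first box of the class of $x$ that passes *codes* $x$ and is replaced by $R\oplus x$. If the uncommitted node is reached first, it becomes the box $\{x\}$, with the class of $x$.

A *list presentation* presents every entry of the list once. The *training time* is the number of list presentations in which the network changes. The trained network predicts, at a test point, the class of the box with the largest choice value. We call $x$ *settled* if it lies in some box and all the smallest boxes containing it have its class.

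As an example, take $d=1$, $\rho=\varepsilon=0$, and small $\alpha$. Present $0.1, 0.3, 0.2$ with class $+$, and then $0.18, 0.22$ with class $-$. The boxes $[0.1,0.3]$ and $[0.18,0.22]$ are formed. The second box unsettles the pattern $0.2$, which commits a new node in the next list presentation. Our lists are built so that each new box unsettles exactly the patterns that span the following one.

To control this process we store data in boxes. A *digit* with value $v\in\{0,\dots,q\}$ and weight $w\in[1,2]$ is stored as the pair of coordinates $(wv,\,q-v)$. A *register* is a sequence of digits. Let $\mathbf 1$ be the coordinatewise maximum of all values of the register, and let $\Delta=\|\mathbf 1\|$. No register value equals $\mathbf 1$.

A *rule* is a pair of vectors $(b,h)$. It *fires* on a register value $y$ if $b\le y$ coordinatewise. Any conjunction of conditions of the form "this digit lies in $[v,v']$" is expressed by a vector $b$, with entries $(wv,q-v')$ at those digits and zeros elsewhere. The vector $h$ writes a value into one digit and is zero elsewhere. Every rule set $F$ also contains the *null rule* $(0,0)$. We denote by $F(y)$ the coordinatewise maximum of the vectors $h$ of the rules that fire on $y$.

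Our basic register is a *counter*. Fix $k\ge3$ and $Q\ge2$, and put $\tau=Q^{-k}$. The counter holds a positive integer $c=\sum_{i<k}c_iQ^i$ in base $Q$, and the digit $c_i$ has weight $1+\tau Q^i$. One more digit $\pi$, of weight 1, holds the position of the lowest nonzero $c_i$. The norm of the register is then a constant plus $\tau c$. The rules are as follows.

- If $c_i=v$ and $\pi\ge i$, write $v-1 \bmod Q$ into $c_i$. If $c_i=v$ and $\pi<i$, write $v$.
- If $c_0=0$, write 0 into $\pi$. If $c_0\ge2$, do the same.
- If $c_0=1$, $c_1=\dots=c_{j-1}=0$, and $c_j\ge1$, write $j$ into $\pi$.

There are at most $2kQ+k+2$ rules, including the null rule. When $c\ge2$, exactly one rule fires for each digit, and the result represents $c-1$. Starting from $c=Q^k-1$ we obtain values $v_0,\dots,v_{Q^k-2}$ with

$$v_{t+1}=F(v_t),\qquad \|v_t\|=\|v_0\|-t\tau .$$

## 3 Results

We begin with four lemmas. All statements are made under A1–A4.

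**Lemma 1.** *If the presentation of $x$ creates or enlarges a box, the resulting box is strictly smaller than every box that contained $x$ beforehand.*

*Proof.* Let $U$ contain $x$. If $|U|=0$, then $U=\{x\}$ has the class of $x$ and the largest possible choice value, so nothing changes. This disposes of the case in which a new node is committed.

Suppose that $R$ is enlarged. If $U$ was searched before $R$, it either failed or triggered match tracking. Since $R$ passed afterwards, $|R\oplus x|<|U|$. If $U$ was searched after $R$, put $g(s)=(d-s)/(\alpha+d-s)$. Then $g(|R\oplus x|)>T(R)\ge T(U)=g(|U|)$, and $g$ is decreasing. □

The next lemma lets us construct lists in convenient units.

**Lemma 2.** *Suppose that a list in $\mathbb R^{d_0}$ lies in a box of size at most $\Gamma$, where $\Gamma\ge1$. Put $D=5\Gamma/(1-\rho)$, and let $d\ge\max\{2d_0,5\alpha D\}$. The list can be embedded in $[0,1]^d$ so that, in the original units, the network operates with $D$ in place of $d$ and $\alpha'=\alpha D/d\le1/5$ in place of $\alpha$. Boxes are searched in increasing order of*

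$$r(R)=\frac{\alpha'+\operatorname{dist}(x,R)}{\alpha'+D-|R|},$$

*and the following hold.*

*(a) Always $r(R)<1/2$. The uncommitted node is searched last, and the baseline vigilance resets no box.*

*(b) If $\operatorname{dist}(x,\tilde R)\ge\max\{1,\frac43\operatorname{dist}(x,R)\}$, then $R$ is searched before $\tilde R$.*

*(c) Boxes containing $x$ are searched in increasing order of size, and boxes of size zero in increasing order of distance.*

*Proof.* Multiply all coordinates by $d/D$, and translate them so that each has minimum zero. Replace a coordinate whose range is now $s>0$ by $\lceil s\rceil$ copies, each divided by $\lceil s\rceil$. This uses at most $d/5+d_0\le d$ coordinates, and we make the remaining ones constant. Containment is preserved, and all sizes are multiplied by $d/D$.

We have $r=1-T\le(1/5+\Gamma)/(4\Gamma)<1/2$, whereas the uncommitted node has $1-T>1/2$. Also $\Gamma\le(1-\rho)D$. This proves (a). In (b), the numerator of $r(R)$ is less than $4/5$ of that of $r(\tilde R)$, and its denominator is at least $4/5$ of that of $r(\tilde R)$. Part (c) is immediate. □

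Lemmas 3 and 4, and all the constructions, use the units of Lemma 2.

**Lemma 3.** *Suppose that every box either contains $x$ or is at distance at least 1 from it. If $x$ is settled, its presentation changes nothing.*

*Suppose that $x$ lies in a box $V$ of another class. Call a box $R$ of the class of $x$ a* candidate *if $|R\oplus x|\le|V|$. If there is no candidate, the box $\{x\}$ is created. Otherwise let $U$ be the candidate searched first. Then $U$ codes $x$, provided that every box $R$ of another class searched before $U$ has $|R\oplus x|>|U\oplus x|+\varepsilon D$.*

*Proof.* By Lemma 2, the boxes containing $x$ are searched first, in increasing order of size. This proves the first claim. It also shows that a box $R$ of the class of $x$ that is not a candidate is searched after $V$. Whether $V$ passed or failed, $R$ then fails, because $|R\oplus x|>|V|$. Finally, the proviso ensures that $U$ passes when it is reached. □

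In our lists, distinct values of any one coordinate differ by at least 1, so the distance hypothesis of Lemma 3 holds. The only exception is one coordinate in Theorem 4.

The last lemma *installs* prescribed boxes at the start of training.

**Lemma 4.** *Let $E_1,\dots,E_n$ be boxes with classes, lower corners $l_j$, and upper corners $l_j'$. Let $\lambda_j\ge\max\{1,2|E_j|\}$. Suppose that, for each $j\ge2$, every index $i<j$ that minimizes $\lambda_i+\|l_i-l_j\|$ has a class different from that of $j$.*

*Add two coordinates for each $j$. Then there are $3n$ patterns which, presented in a suitable order to the untrained network, create exactly the boxes $E_j\times[0,\lambda_j]\times[0,2\lambda_j]$, of sizes $|E_j|+3\lambda_j$. If all other patterns vanish in the added coordinates, each of the $3n$ patterns remains settled from its first presentation on.*

*Proof.* For each $j$ take the patterns

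$$(l_j;\lambda_j,0),\qquad(l_j;\lambda_j,2\lambda_j),\qquad(l_j';0,2\lambda_j),$$

with the class of $E_j$. The last two entries occupy the $j$th added pair, and the other added pairs are zero.

Present the $n$ patterns of the first kind in order. For $j\ge2$, the nearest existing box is a single point of another class. Match tracking resets all the remaining boxes, so a new node is committed.

Next, for each $j$, present the other two patterns. The second is at distance $2\lambda_j$ from box $j$ and at least $3\lambda_j$ from every other box. The third is then at distance at most $\frac32\lambda_j$ from box $j$ and at least $2\lambda_j$ from every other box. By Lemma 2(b), box $j$ codes both.

Every other box always vanishes in the $j$th added pair. It is therefore at distance at least $\lambda_j$ from these three patterns. □

For the remaining patterns, an installed box behaves like $E_j$ with its size increased by $3\lambda_j$. We suppress the added coordinates from now on.

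We first bound the training time from above. The proof of part (b) adapts the induction on template sizes of Georgiopoulos et al. (1990).

**Theorem 1.** *Consider a list of $N$ patterns, presented in any order, which may change between list presentations.*

*(a) At most $\Phi=\sum_{i=1}^{2d}\binom Ni$ nodes are committed, and the training time is at most $N\Phi$. Here $\Phi\le2^N$, and $\Phi\le(eN/2d)^{2d}$ if $N\ge2d$.*

*(b) Suppose that $\varepsilon>0$ and that the boxes containing a pattern are always searched before all other nodes. (For a given list, this holds for all sufficiently small $\alpha$.) Then the training time is at most $2+1/\varepsilon$.*

*Proof.* (a) By Lemma 1, no two nodes ever hold the same box. Every box is spanned by at most $2d$ patterns. A node changes only by absorbing a pattern that it did not contain, so it changes at most $N$ times.

(b) Let $s_t$ be the largest size of a box produced, by creation or enlargement, in list presentation $t$. Let $t\ge2$, and let $x$ produce a box of size $s_t$.

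Just after $x$ was presented in list presentation $t-1$, the first box $R$ in its search order contained $x$ and had its class. If that presentation changed the network, this follows from Lemma 1. If it did not, it follows because a first box of another class would have reset every box containing $x$.

In list presentation $t$, the first box $U$ has another class. Hence, in the meantime, either $U$ was produced or $R$ was enlarged to size at least $|U|$. Lemma 1 gives $|U|>s_t$, so this happened in list presentation $t-1$, and $s_{t-1}\ge|U|>s_t$. If $s_t>0$, match tracking gives $s_{t-1}>s_t+\varepsilon d$. Since $s_1\le d$, the bound follows. □

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. Let $k\ge3$, $Q\ge2$, and $d\ge18k+50$. Put $\theta=\kappa(1-\rho)/(k^2Q)$, and suppose that $\alpha\le\theta d$ and $\varepsilon\le\theta Q^{-k}$.*

*Then there is a list of at most $12kQ$ patterns in $[0,1]^d$, in three classes, with 15 of the patterns marked. If training begins with the marked patterns in a prescribed order, then for every subsequent order at least $Q^k$ nodes are committed, and the training time is at least $Q^k/3-1$.*

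*Proof.*

**Step 1. The patterns.** Use the counter of Section 2, and put $S=Q^k-2$ and $K=2\Delta$. Classes and registers are indexed modulo 3. A point consists of three registers and an *address*. The address has $m=k+3$ blocks of three coordinates each.

Class $i$ has one pattern for each rule $(b,h)$, and one further pattern called its *seed*. Their registers are:

| | register $i-1$ | register $i$ | register $i+1$ |
|---|---|---|---|
| rule pattern | $b$ | $h$ | $\mathbf 1$ |
| seed | $\mathbf 1$ | $0$ | $0$ |

Each pattern occupies one of $m$ *slots*. The rules that write the same digit share a slot, while the null rule and the seed have slots of their own. Let $e_0,e_1,e_2$ be the unit vectors of $\mathbb R^3$. A pattern of class $i$ in slot $l$ has $K((1,1,1)-e_i)$ in block $l$ and $Ke_i$ in every other block. Two facts follow.

(i) Patterns of the same class are at distance at most $6K+3\Delta=7.5K$. Patterns of different classes are at distance at least $2K(m-1)\ge10K$.

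(ii) A box spanned by patterns of class $i$ that omit a slot $l$ contains no pattern of another class. Indeed, its block $l$ is the single point $Ke_i$, and no other class takes this value.

**Step 2. The boxes.** For $0\le t\le S$, let $R_t$ be the box of class $t$ that has address $[0,K]^{3m}$, has $[0,v_t]$ in register $t$, and has $[0,\mathbf 1]$ in the other two registers. For $t\ge1$, its *generators* are the seed of class $t$ and the patterns of class $t$ whose rules fire on $v_{t-1}$. There is one generator in each slot, and together they span $R_t$. From the table we obtain a third fact.

(iii) A rule pattern of class $i$ lies in a box $R_s$ of another class if and only if $s\equiv i-1$ and its rule fires on $v_s$. The seed of class $i$ does so if and only if $s\equiv i-2$.

Let $H_i$ be the box of class $i$ spanned by all its rule patterns. Let $\Gamma_0=3mK+3\Delta$, which bounds the size of all these boxes. Install $H_0,H_1,H_2,R_0,R_1$, in this order, with $\lambda_j=2(6-j)\Gamma_0$ for $j=1,\dots,5$. In Lemma 4 the minimizing index is always $j-1$, so its hypothesis holds. The 15 installing patterns are the marked ones. After installation,

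$$|H_i|>|R_0|>|R_1|>|R_2|>\cdots,$$

with gaps of at least $\tau$.

The list has at most $6kQ+3k+24\le12kQ$ patterns, and $d_0=9k+25$. We may take $\Gamma=91\Gamma_0=O(k^2Q)$. For a suitable $\kappa$, Lemma 2 applies and $\varepsilon D<\tau$.

**Step 3. The dynamics.** Say that the network is in *phase $t$* if its boxes are $H_0,H_1,H_2,R_0,\dots,R_{t-1}$, together with at most two others:

- a box $U$ spanned by a proper subset of the generators of $R_t$;
- the one-point box of the seed of class $t+1$.

After installation the network is in phase 2. Let a pattern $x$ be presented in phase $t\le S$. There are three cases.

(a) *The pattern is a generator of $R_t$.* By (iii), it lies in $V=R_{t-1}$ if it is a rule pattern, and in $V=R_{t-2}$ if it is the seed. Every box of class $t$ other than $U$ is larger than $V$. If $U$ is absent, Lemma 3 shows that $\{x\}$ is created.

If $U$ is present, it is the only candidate, and $|U\oplus x|\le|R_t|$. The one-point box of class $t+1$ is searched after $U$, by (i) and Lemma 2(b). Every other box has size at least $|R_t|+\tau$. Hence $U$ codes $x$.

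(b) *The pattern is the seed of class $t+1$.* If its one-point box is present, it is settled. Otherwise take $V=R_{t-1}$. All boxes of class $t+1$ are larger than $V$, so the one-point box is created.

(c) *The pattern is any other one.* The marked patterns are settled. The seed of class $t-1$ lies in $R_{t-1}$ and, by (ii), in no smaller box, so it is settled.

A rule pattern of class $i$ lies in $H_i$. If it also lies in a box of another class, then by (ii) and (iii) that box is some $R_s$, and the pattern is a generator of $R_{s+1}$. Since we are not in case (a), $s+1\le t-1$. Thus the smaller box $R_{s+1}$ is present and contains the pattern. So this pattern is settled as well.

Consequently the network stays in phase $t$ until all generators of $R_t$ have been absorbed, and then enters phase $t+1$. All of $R_2,\dots,R_S$ are formed, and at least $S+4>Q^k$ nodes are committed. Each of these $S-1$ boxes requires a presentation of a seed that changes the network. A list presentation contains only three presentations of seeds, so the training time is at least $(S-1)/3=Q^k/3-1$. □

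In Theorem 2 the old boxes are never used again. We now make the network read them back in the order in which they were written.

**Theorem 3.** *Fix rational numbers $\alpha>0$ and $0\le\rho<1$, and let $\varepsilon=0$. The following problem is EXPTIME-complete under polynomial-time reductions. Given a list of rational patterns in two classes, to be presented cyclically, and a rational test point, decide which class the trained network predicts at that point.*

*Proof.* By Theorem 1(a), the network can be simulated in exponential time. For hardness, fix a one-tape Turing machine that runs in time $2^{\mathrm{poly}(n)}$, and an input of length $n\ge1$.

**Step 1. A recurrence with a long delay.** Choose $\omega=2^{\mathrm{poly}(n)}$ larger than the running time plus $n+4$. We may assume that the input starts in cell 2, that the head stays in cells $2,\dots,\omega-1$, and that a halting configuration repeats forever.

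Write the successive configurations, $\omega$ cells each, as one sequence $z_1,z_2,\dots$, with the state attached to the scanned symbol. Let $z_s$ be blank for $s\le0$. Except at the input cells $s=2,\dots,n+1$, we have

$$z_s=\varphi(z_{s-\omega-1},z_{s-\omega},z_{s-\omega+1})$$

for a fixed function $\varphi$. Put $W=\omega-2$, and let $k$ be least such that $S=2^{k-1}\ge\omega^2$.

The register consists of the counter with $Q=2$, and further digits of weight 1 and bounded range. For $0\le t\le S$, its value $y_t$ holds:

- the counter value $2^k-1-t$, and a tag equal to 1;
- the current symbol $z_t$, and the window $(z_{t-W-2},z_{t-W-1},z_{t-W})$;
- the unread part of $z_1,\dots,z_{n+1}$, moved to the left and padded with blanks;
- a flag that records whether an accepting state occurs in $z_1,\dots,z_t$.

Let $u_t$ be the same value with tag 0 and with a blank in the last window digit.

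Outside the counter, each digit of $u_t$ is a function of at most five digits of $y_{t-1}$. In particular, $z_t$ is the first unread symbol if that is not blank, and is otherwise $\varphi$ of the window of $y_{t-1}$. So a rule set $F$ of polynomial size computes $u_t$ from $y_{t-1}$.

Define a second rule set $G$. On tag 0, it writes tag 1 and copies all other digits except the last window digit. On tag 1, it copies the current symbol into the last window digit. With $y_s=y_0$ for $s<0$, and $\vee$ denoting the coordinatewise maximum,

$$u_t=F(y_{t-1}),\qquad y_t=G(u_t)\vee G(y_{t-W})\qquad(1\le t\le S).$$

Both $u_t$ and $y_t$ have norm $\nu_t=\nu_0-t\tau$. Let $b_{\rm run}$ express that the top counter digit is 1, and let $b_{\rm acc}$ express that the flag is set. Then $b_{\rm run}\le u_t$ if and only if $t<S$. Also $b_{\rm acc}\le u_S$ if and only if the machine accepts.

**Step 2. The list.** Put $K=100\Delta$ and

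$$K_1=K+(W-\tfrac32)\tau,\qquad K_2=K-\tau,\qquad K_3=K+\tfrac12\tau .$$

Each $K_i$ is within 1 of $K$. A point consists of a *site* in the plane and three registers. The sites are

$$o_1=(-K_1,0),\quad o_2=(0,0),\quad o_3=(K,0),\quad o_4=(K+K_2,0),\quad o_5=(0,K_3).$$

After the installing patterns, the list consists of the following groups, in order. In group 7, the vector $a$ ranges over 0 and all vectors with a single nonzero coordinate that takes one of its stored values.

| Group | Class | Patterns |
|---|---|---|
| 1 | $+$ | $(o_2;0,0,\mathbf 1)$ |
| 2 | $+$ | $(o_5;0,\mathbf 1,\mathbf 1)$ |
| 3 | $+$ | $(o_1;h,b,0)$ for $(b,h)\in F$ |
| 4 | $-$ | $(o_3;\mathbf 1,0,0)$ |
| 5 | $-$ | $(o_2;b,h,h)$ for $(b,h)\in G$ |
| 6 | $+$ | $(o_4;0,\mathbf 1,0)$ |
| 7 | $+$ | $(o_3;a,a,a)$ |
| 8 | $-$ | $(o_1;b_{\rm run},0,\mathbf 1)$ |

The network will form the boxes below. In each register, a box extends from 0 to the vector shown.

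| Box | Class | Spanned by sites | Registers | Size |
|---|---|---|---|---|
| $A_t$ | $+$ | $o_1,o_5$ | $u_t,\mathbf 1,\mathbf 1$ | $K_1+K_3+2\Delta+\nu_t$ |
| $B_t$ | $-$ | $o_2,o_3$ | $\mathbf 1,y_t,y_t$ | $K+\Delta+2\nu_t$ |
| $B'_t$ | $-$ | $o_1,o_3$ | $\mathbf 1,y_t,\mathbf 1$ | $K_1+K+2\Delta+\nu_t$ |
| $C_t$ | $+$ | $o_3,o_4$ | $y_t,\mathbf 1,y_t$ | $K_2+\Delta+2\nu_t$ |
| $C'_t$ | $+$ | $o_2,o_4$ | $y_t,\mathbf 1,\mathbf 1$ | $K+K_2+2\Delta+\nu_t$ |

The box $C_t$ stores $y_t$. It is read $W$ list presentations later, when it is enlarged to $C'_t$. The sizes of $B_t$ and $C_t$ lie in $[K,1.1K]$, and the other sizes lie in $[2K,2.1K]$. The choice of the $K_i$ gives

$$|A_t|>|B'_t|>|A_{t+1}|,\qquad |B_t|>|C_t|>|B_{t+1}|,\qquad |C'_t|=|A_{t+W}|. \tag{1}$$

Install the following seven boxes, in order, each at a single site. The boxes $E_j$ have $[0,\mathbf 1]$ in all three registers. The boxes $B'_0$ and $C'_0$ have the registers and sizes given by the preceding table for $t=0$.

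| Box | $E_1$ | $E_2$ | $E_3$ | $E_4$ | $B'_0$ | $C'_0$ | $E_5$ |
|---|---|---|---|---|---|---|---|
| Site | $o_4$ | $o_3$ | $o_2$ | $o_1$ | $o_1$ | $o_2$ | $o_5$ |
| Class | $-$ | $+$ | $-$ | $+$ | $-$ | $+$ | $-$ |
| Size | $0.75K$ | $1.5K$ | $3K$ | $3K$ | | | $1.5K$ |

To within $0.01$, the ratios $\lambda_j/K$ are $0.24, 0.49, 0.99, 0.99, 0.67, 0.67, 0.49$. For $j=2,\dots,7$, the minimizing indices in Lemma 4 are $1,2,3,4,3,6$. Each has the opposite class, as required.

Adding sizes and distances between sites gives

$$|R\oplus x|>2.4K\quad\text{if}\quad\begin{cases}x\text{ is at }o_1\text{ or }o_2,\text{ and }R\text{ is some }E_j,\text{ or}\\ x\text{ is at }o_1,\text{ and }R\text{ is some }C_s\text{ or }C'_s.\end{cases}\tag{2}$$

Whenever $|V|\le2.1K$, the boxes in (2) are not candidates in Lemma 3 and do not violate its proviso.

**Step 3. One list presentation.** We claim that when group 1 is reached in list presentation $t\le S$, the boxes are:

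- the installed boxes;
- $A_s$ and $B'_s$ for $1\le s<t$;
- for each $1\le s<t$, the box $C'_s$ if $s+W<t$, and the box $C_s$ otherwise.

This is true for $t=1$. We follow the groups, using Lemma 3, (1), and (2) throughout.

*Group 1.* If $t\le W$, the pattern lies in $C'_0$, which is smaller than $E_3$ and every existing $B'_s$. So it is settled.

If $t>W$, take $V=B'_{t-1}$. The candidates are the boxes $C_s$ with $t-W\le s<t$, since $C_s\oplus x=C'_s$. Increasing $s$ by one adds $\tau$ to the numerator of $r(C_s)$ and $2\tau$ to its denominator. Since $r<1/2$, this increases $r$. Hence $C_{t-W}$ is the first candidate. Every box $R$ of class $-$ has $|R\oplus x|>|A_t|=|C'_{t-W}|$. So $C_{t-W}$ becomes $C'_{t-W}$.

*Group 2.* Take $V=E_5$. The box $E_2$ has the same size as $V$ and does not contain $x$. Each $C_s$ has $|C_s\oplus x|>2.9K$. The other boxes of class $+$ have size at least $2K$. So there is no candidate, and a new box is started.

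*Group 3.* A pattern whose rule fires on $y_{t-1}$ lies in $V=B'_{t-1}$. The only candidate is the new box, which stays inside $A_t$. Every box $R$ of class $-$ has $|R\oplus x|>|A_t|$. So these patterns join the new box, which becomes $A_t$.

Any other pattern of the group lies in $E_4$. If it lies in a box of class $-$, that box is some $B'_s$ with $s<t-1$, and then the pattern lies in the smaller box $A_{s+1}$. So it is settled.

*Group 4.* Take $V=E_2$. We have $|E_1\oplus x|>1.7K$. The box $E_5$ has the same size as $V$ and does not contain $x$. The other boxes of class $-$ have size at least $2K$. So a new box is started.

*Group 5.* Let $C'=C'_{\max(0,t-W)}$, so that $|C'|\le|A_t|$. A pattern whose rule fires on $u_t$ lies in $A_t$, and one whose rule fires on $y_{t-W}$ lies in $C'$. Take that box as $V$. The only candidate is the box started by group 4, which stays inside $B_t$. Every box of class $+$ is larger than $B_t$. So these patterns join the new box, which becomes $B_t$ by the recurrence.

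Any other pattern of the group lies in $E_3$. If it lies in a box of class $+$, that box is some $A_s$ with $s<t$ or some $C'_s$ with $s+W<t$. The pattern then lies in the smaller box $B'_s$ or $B'_{s+W}$, respectively. So it is settled.

*Group 6.* Take $V=E_1$. All boxes of class $+$ have size at least $K$, so a new box is started.

*Group 7.* A pattern with $a\le y_t$ lies in $V=B_t$. The only candidate is the box started by group 6, which stays inside $C_t$. We have $|E_1\oplus x|>1.7K$, and the other boxes of class $-$ are larger than $C_t$. So these patterns join the new box, which becomes $C_t$.

Any other pattern of the group lies in $E_2$. The only boxes of class $-$ that can contain it are the larger boxes $B'_s$. So it is settled.

*Group 8.* If $t<S$, the pattern lies in $V=A_t$. The only candidate is $B_t$, and $B_t\oplus x=B'_t$. Every box $R$ of class $+$ has $|R\oplus x|>|B'_t|$. So $B_t$ becomes $B'_t$, and the claim holds for $t+1$.

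If $t=S$, the pattern is not in $A_S$. The smallest box containing it is $B'_{S-1}$, so it is settled and $B_S$ is left unchanged.

**Step 4. The trained network.** At the end of list presentation $S$, all groups except 2 and 6 are settled:

- Group 1 lies in $C'_{S-W}$, which is smaller than every existing $B'_s$, and it does not lie in $B_S$.
- Each pattern of group 3 that lies in some $B'_s$ also lies in $A_{s+1}$.
- Group 4 lies in $B_S$, and the only box of class $+$ containing it is $E_2$.
- The patterns of group 5 that joined $B_S$ lie in no smaller box of class $+$. The patterns of group 7 that lie in $B_S$ also lie in the smaller box $C_S$.
- The remaining patterns are settled for the reasons given in Step 3.

In list presentation $S+1$, groups 2 and 6 again have no candidates, and each creates a one-point box. These two boxes contain no other pattern. All patterns are then settled, and training is over.

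Take the test point $(o_1;b_{\rm acc},0,0)$. It lies in $B'_{S-1}$, and it lies in $A_S$ if and only if the machine accepts. These are the two smallest boxes that cover $o_1$, and $A_S$ is the smaller. So the prediction is $+$ if and only if the machine accepts.

The number of patterns, $\Gamma$, the dimension required by Lemma 2, and the bit lengths of all coordinates are polynomial in $n$. □

Since $\mathrm P\ne\mathrm{EXPTIME}$ (Hartmanis and Stearns 1965), this problem has no polynomial-time algorithm. The list in the proof behaves identically for every smaller $\alpha$, so the result also holds in the limit $\alpha\to0$.

Implementations usually fix both $\alpha$ and $\varepsilon$ in advance. The next theorem covers such settings, for example $\rho=0$ and $\alpha=\varepsilon=0.001$.

**Theorem 4.** *Fix $\alpha>0$, $0\le\rho<1$, and $0\le\varepsilon\le(1-\rho)/250$. For every $k\ge3$ there is a list of $O(k^2)$ patterns in two classes and dimension $O(k)$ whose training time, under cyclic presentation, is at least $2^{k-1}-1$. The implied constants depend on $\alpha$ and $\rho$.*

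*Proof.*

**Step 1. The list.** Use the counter with $Q=2$, and put $K=100\Delta=O(k)$. A point consists of a *position*, a *height*, and two registers, indexed by the classes $s=\pm1$. We take $\Gamma=40K$ in Lemma 2, so that $\varepsilon D\le0.8K$, and we take the least admissible $d$, which is $O(k)$. Put

$$\gamma=\frac{\alpha}{\alpha+d}=\frac{\alpha'}{\alpha'+D},\qquad \eta_j=\min\{3K,\ (3K+\tau)(1-(1-\gamma)^j)\}.$$

The first index $J$ with $\eta_J=3K$ is $O(\gamma^{-1}\log(K/\tau))=O(k^2)$. After the installing patterns, the list contains the following three groups for $s=+1$, and then the same groups for $s=-1$.

1. For each rule $(b,h)$, a pattern of class $s$ at position $-sK$ and height 0, with $h$ in register $s$ and $b$ in the other register.
2. For $j=1,\dots,J$ in order, a pattern of class $-s$ at position $-1.5sK$ and height $\eta_j$, with both registers zero.
3. A pattern of class $s$ at position $3sK$ and height 0, with 0 in register $s$ and $\mathbf 1$ in the other register.

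For $s=(-1)^{t+1}$, let $R_t$ be the box of class $s$ with positions between $-sK$ and $3sK$, height 0, $[0,v_t]$ in register $s$, and $[0,\mathbf 1]$ in the other register. Its size is $4K+\Delta+\|v_t\|\le4.02K$. Let $R'_t$ be the same box with heights $[0,3K]$.

Install five boxes of height 0, in the order shown. The fourth has the registers of $R_0$ and takes its place. The others have $[0,\mathbf 1]$ in both registers.

| Position | $-K$ | $3K$ | $K$ | $[-1.5K,-K]$ | $-3K$ |
|---|---|---|---|---|---|
| Class | $+$ | $-$ | $-$ | $-$ | $+$ |
| Size | $5K$ | $6K$ | $5K$ | $4K+\Delta+\Vert v_0\Vert$ | $6K$ |

To within $0.01$, the ratios $\lambda_j/K$ are $1.66,1.99,1.66,1.17,1.99$. The minimizing indices in Lemma 4 are $1,1,1,4$, so the lemma applies. The whole list lies in a box of size less than $40K$.

**Step 2. The dynamics.** Suppose that the boxes are the four installed boxes other than $R_0$, together with $R'_0,\dots,R'_{t-2}$ and $R_{t-1}$. Present the three groups for $s=(-1)^{t+1}$. Every box reaches down to height 0, so Lemma 3 applies to groups 1 and 3.

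In group 1, a pattern whose rule fires on $v_{t-1}$ lies in $V=R_{t-1}$. The existing boxes of class $s$ have size at least $5K$, so the first such pattern starts a new box. The others join it, because its size stays at most $2\Delta$ while all boxes of class $-s$ have size at least $4K$. Any other pattern of the group lies in an installed box of its own class and size $5K$. The boxes of class $-s$ containing it have size at least $7K$, so it is settled.

In group 2, suppose that $R_{t-1}$ has been raised to height $\eta_{j-1}$, and let $f$ be its present size. The $j$th pattern is at distance

$$\delta=\eta_j-\eta_{j-1}\le\gamma(3K+\tau-\eta_{j-1})<1$$

from it. Boxes that do not cover position $-1.5sK$ are at distance at least $K/2$, and are searched later. The remaining boxes are the earlier $R'_i$ of class $-s$. Such a box contains the pattern, and its size $f'$ satisfies $f'-f\ge3K+\tau-\eta_{j-1}$. Hence $\delta(\alpha'+D-f')<\alpha'(f'-f)$, which is equivalent to

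$$\frac{\alpha'+\delta}{\alpha'+D-f}<\frac{\alpha'}{\alpha'+D-f'} .$$

So the box being raised is searched first and codes the pattern. At the end of the group it has become $R'_{t-1}$.

In group 3, let $V$ be the installed box at position $3sK$, which has size $6K$. The only candidate is the box started by group 1. Every box of class $-s$ now has size at least $5K>|R_t|+\varepsilon D$. So the new box codes the pattern and becomes $R_t$.

By induction, $R_1,\dots,R_{2^k-2}$ are formed, two in each list presentation. □

We close this section with four consequences of Theorems 1 and 2, for a fixed $\rho<1$.

**P1:** *Let $\varepsilon=0$. For every $\alpha>0$, the worst-case training time and number of nodes for $N$ patterns, over all dimensions, are $2^{\Theta(N)}$. If $d\ge104$, $N\ge2d$, and $\alpha\le\kappa(1-\rho)/N$, both are $(N/d)^{\Theta(d)}$ in dimension $d$.*

For the first claim take $Q=2$ and $d$ large. For the second take $k=\lfloor(d-50)/18\rfloor$ and $Q=\lfloor N/12k\rfloor\ge N/d$.

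**P2:** *For any fixed $p<1$, the lower bounds of Theorem 2 hold with probability at least $p$ when every list presentation is shuffled uniformly at random, at the cost of a constant factor in the length of the list.*

Repeat each marked pattern $C$ times as often as all later marked entries and all unmarked entries together. With probability at least $1-15/(C+1)$, the first copies of the marked patterns appear in the prescribed order, before any unmarked pattern. Further copies are settled and have no effect.

**P3:** *The bound in Theorem 1(b) is tight up to a factor $O(\log^2(1/\varepsilon))$, already for lists of $O(\log(1/\varepsilon))$ patterns.*

Take $Q=2$ and the largest $k$ that Theorem 2 allows for the given $\varepsilon$.

**P4:** *For $\varepsilon=0$ and any fixed $\alpha>0$, there are arbitrarily large $d$ for which $O(\log d)$ binary patterns of dimension $d$ have training time $\Omega(d/\log^2d)$.*

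For $Q=2$, all coordinates in Theorem 2 are multiples of $\tau$. Increase $\Gamma$ so that $D$ is also a multiple of $\tau$. Write each coordinate in unary, and pad with constant bits to dimension $d=D/\tau=O(k^22^k)$. This preserves containment and multiplies all sizes by $d/D$, as in Lemma 2, and $\alpha'=\alpha\tau\le1/5$ for large $k$.

Thus the upper bound of Georgiopoulos et al. (1994) for binary ARTMAP is nearly attained by logarithmically many patterns. In particular, the supervised analog of the Carpenter–Grossberg conjecture fails by an exponential margin, however small the choice parameter is.

## 4 Conclusion

The short training times proved for ART1, binary ARTMAP, and Fuzzy ART do not extend to Fuzzy ARTMAP. With fast learning and infinitesimal match tracking, its worst-case training time and number of nodes are exponential in the number of patterns, and the output of the trained network is EXPTIME-complete to compute. A positive match tracking increment gives a bound independent of the size of the list when the choice parameter is small relative to the data. A small fixed increment does not give a polynomial bound when the choice parameter is fixed.

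These are worst-case results, and the analog lists use coordinates whose precision grows with the length of the list. We have not determined the constant in the exponent of P1, or whether Theorem 3 holds for fixed $\varepsilon>0$. It also remains open whether a small random perturbation of the patterns makes the training time polynomial.

## References

Brito da Silva, L. E., Elnabarawy, I., and Wunsch, D. C. 2019. A survey of adaptive resonance theory neural network models for engineering applications. *Neural Networks* **120**, 167–203.

Carpenter, G. A., and Grossberg, S. 1987. A massively parallel architecture for a self-organizing neural pattern recognition machine. *Comput. Vision, Graphics, Image Process.* **37**, 54–115.

Carpenter, G. A., Grossberg, S., and Reynolds, J. H. 1991a. ARTMAP: Supervised real-time learning and classification of nonstationary data by a self-organizing neural network. *Neural Networks* **4**, 565–588.

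Carpenter, G. A., Grossberg, S., and Rosen, D. B. 1991b. Fuzzy ART: Fast stable learning and categorization of analog patterns by an adaptive resonance system. *Neural Networks* **4**, 759–771.

Carpenter, G. A., Grossberg, S., Markuzon, N., Reynolds, J. H., and Rosen, D. B. 1992. Fuzzy ARTMAP: A neural network architecture for incremental supervised learning of analog multidimensional maps. *IEEE Trans. Neural Networks* **3**, 698–713.

Chatziafratis, V., Roughgarden, T., and Wang, J. R. 2019. On the computational power of online gradient descent. *Proc. Conference on Learning Theory.* arXiv:1807.01280.

Georgiopoulos, M., Heileman, G. L., and Huang, J. 1990. Convergence properties of learning in ART1. *Neural Comp.* **2**, 502–509.

Georgiopoulos, M., Heileman, G. L., and Huang, J. 1991. Properties of learning related to pattern diversity in ART1. *Neural Networks* **4**, 751–757.

Georgiopoulos, M., Heileman, G. L., and Huang, J. 1992. The N-N-N conjecture in ART1. *Neural Networks* **5**, 745–753.

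Georgiopoulos, M., Huang, J., and Heileman, G. L. 1994. Properties of learning in ARTMAP. *Neural Networks* **7**, 495–506.

Hartmanis, J., and Stearns, R. E. 1965. On the computational complexity of algorithms. *Trans. Amer. Math. Soc.* **117**, 285–306.

Huang, J., Georgiopoulos, M., and Heileman, G. L. 1995. Fuzzy ART properties. *Neural Networks* **8**, 203–213.

Roughgarden, T., and Wang, J. R. 2016. The complexity of the $k$-means method. *Proc. 24th European Symposium on Algorithms.*

Sparsø, J., and Furber, S., eds. 2001. *Principles of Asynchronous Circuit Design.* Kluwer, Boston.

Vattani, A. 2011. $k$-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.* **45**, 596–616.
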